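\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\E{{\mathcal E}}
\def\G{{\mathcal G}}
\def\a{\alpha}
\def\e{\epsilon}
\def\ip#1#2{\langle #1,#2\rangle}
\def\dist{\mathop{\rm dist}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{The masks for which eignets approximate at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a compact Riemannian manifold of dimension $\a$, with Laplace eigenfunctions $\phi_j$ and frequencies $\ell_j$, and let $G(x,y)=\sum_j b(\ell_j)\phi_j(x)\phi_j(y)$, where $b(t)\sim(1+t)^{-\beta}$. Mhaskar proved direct and converse theorems for $L^p$ approximation by eignets $\sum a_yG(\circ,y)$ when the mask $b$ has more than $\a$ derivatives. We determine exactly the masks for which these theorems hold: $b$ and $1/b$ must be $L^p$ multipliers of their natural size on every dyadic block of frequencies. The direct theorem alone, for one order of smoothness and all quasi-uniform centers, forces this condition. Hence it implies the converse theorem, the coefficient bounds, and the corresponding results for the conjugate exponent. The critical number of derivatives of the mask is $\a|1/2-1/p|$. If the mask falls short of this by $\kappa$, we show that the guaranteed order of approximation is multiplied by $\beta/(\beta+\kappa)$ when $p<2$ and by $1-\kappa/\beta$ when $p>2$, and that both factors are sharp.
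\end{abstract}

\section{Introduction}
Kernel methods on a manifold approximate a function by combinations $\sum_{y\in\C}a_yG(\circ,y)$ over a finite set $\C$ of centers. In \cite{eignet}, Mhaskar studied kernels with an expansion $\sum_j b(\ell_j)\phi_j(x)\phi_j(y)$, and called the resulting networks \emph{eignets}. He showed that a function of smoothness $\gamma$ in $L^p$ can be approximated within $O(q^\gamma)$ from any quasi-uniform set of centers with minimal separation $q$. He also proved a converse theorem, and a bound on the coefficients of an eignet in terms of its norm.

These theorems make two demands on the mask $b$. The first concerns its size: $b(t)\sim(1+t)^{-\beta}$. For a continuous kernel, this means that the native space is a Sobolev space. The second is that $(1+t)^\beta b(t)$, as a function of $\log t$, has $S$ bounded derivatives, where $S$ exceeds the dimension. The recent survey \cite{survey} works with the same kind of mask.

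For $p=2$, a size condition suffices; see \cite{nsww} for the sphere and \cite{wenzel} for sharp results on domains. For $p\ne2$, several sufficient conditions are known. Mhaskar, Narcowich, Prestin, and Ward \cite{mnpw} treat $L^1$ perturbations of Green's functions on the sphere, and Ward \cite{ward} treats radial functions with a regular Fourier transform. Hangelbroek, Rieger, and Wright \cite{hrw} derive error estimates from the mapping properties of the integral operator of the kernel. Necessary conditions are known when the centers form a lattice \cite{bdr,johnson}, where the Fourier transform diagonalizes the problem. We know of no earlier necessary condition for best approximation from scattered centers on a general manifold, with $p\neq 2$.

The objective of this paper is to find out how far the second demand can be relaxed. Assuming only the size condition, we prove that the direct theorem holds in $L^p$ if and only if the integral operator of $G$ multiplies the $L^p$ norm of every function with frequencies in $[L/4,L]$ by a factor comparable to $L^{-\beta}$. Sufficiency follows the lines of \cite{eignet}. The substance is the necessity.

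This has several consequences. First, the direct theorem implies the converse theorem and the coefficient bound, although its statement puts no restriction on the coefficients or on the method of approximation. Second, the direct theorem in $L^p$ implies the one in $L^{p'}$, whenever $\beta$ is large enough for the eignets to lie in that space. Finally, we locate the critical smoothness of the mask, and find the exact order of approximation that survives below it.

The proof of necessity uses the freedom to choose the centers. A diffusion polynomial that vanishes on $\C$ produces a functional that annihilates all eignets with centers $\C$. We add to a function of low frequency a function of high frequency that dominates it, and put the centers at the zeros of the sum. The direct theorem then compares the action of $1/b$ on the two summands. Without smoothness of $b$ there is no kernel localization, so we obtain the domination in two other ways. One is Bang's lemma \cite{bang}, following its use by Nazarov \cite{nazarov} in the coefficient problem. The other is Kovrijkine's form \cite{kov} of the Logvinenko--Sereda theorem. Each bounds one of the two multiplier norms in terms of the other, and together they bound both.

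Section~\ref{setupsect} fixes the notation, and Section~\ref{mainsect} states the results. Section~\ref{techsect} contains the auxiliary estimates, and Section~\ref{proofsect} the proofs of the main results.

\section{The set up}\label{setupsect}
\subsection{The manifold}
Let $\XX$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $\a\ge1$. Let $\rho$ be the geodesic distance, $B(x,d)$ the closed ball, and $\mu$ the normalized Riemannian measure. Let $\{\phi_j\}$ be a real orthonormal basis with $\Delta\phi_j=-\ell_j^2\phi_j$. This is the principal example of the setting in \cite{eignet}. We write $F(\Lambda)$ for the operator $\phi_j\mapsto F(\ell_j)\phi_j$, and
$$
\Pi_L={\rm span}\{\phi_j:\ell_j\le L\},\qquad \Sigma_L={\rm span}\{\phi_j:L/4\le\ell_j\le L\},\qquad \Pi_\infty=\bigcup_L\Pi_L .
$$
The exponents $p,r$ lie in $[1,\infty]$, with conjugates $p',r'$. The letters $c,c'$ denote positive constants that depend only on the fixed data and may change at each occurrence. Constants with a subscript keep their values. We write $A\sim B$ if $cA\le B\le c'A$.

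Fix an even $C^\infty$ function $h$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $g(t)=h(t)-h(2t)\ge0$, $\sigma_L=h(\Lambda/L)$, and $\tau_L=g(\Lambda/L)$. Let $\Phi_L(x,y)$ be the kernel of $\tau_L$.

If $F$ is even and supported in $[-4,4]$, $N>\a$ is an integer, and $L\ge1$, then \cite[Theorem~5.1]{eignet}
\be\label{loc}
|F(\Lambda/L)(x,y)|\le \frac{c\|F\|_{C^N}L^\a}{(1+L\rho(x,y))^N},\qquad \|F(\Lambda/L)\|_{r\to r}\le c\|F\|_{C^N}.
\ee
In particular, $\|(1+\Lambda)^sP\|_r\sim L^s\|P\|_r$ for $P\in\Sigma_L$ and fixed real $s$. Also \cite[Lemma~5.5]{eignet},
\be\label{nik}
\|P\|_p\le cL^{\a(1/r-1/p)_+}\|P\|_r,\qquad P\in\Pi_L .
\ee
The local Weyl law \cite{hor} and the Bernstein inequality $\|\nabla P\|_\infty\le cL\|P\|_\infty$ for $P\in\Pi_L$ \cite{fm} give $c_0\in(0,1)$ and $L_0\ge1$ such that
\be\label{diag}
\Phi_L(x,y)\ge cL^\a\qquad\mbox{if } \rho(x,y)\le 2c_0/L,\ L\ge L_0 .
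\ee
The heat kernel $K_t$ of $e^{t\Delta}$ is positive and has integral $1$. For $0<t\le1$ it satisfies $K_t(x,y)\le ct^{-\a/2}e^{-c'\rho(x,y)^2/t}$, and $K_t(x,y)\ge ct^{-\a/2}$ when $\rho(x,y)\le\sqrt t$ \cite{liyau}.

For $\gamma>0$, the smoothness class $H^p_\gamma$ is the Banach space with norm
$$
\|f\|_{H^p_\gamma}=\|f\|_p+\sup_{j\ge1}2^{j\gamma}\|\tau_{2^j}f\|_p .
$$
It coincides with the class defined by $K$--functionals in \cite{eignet}; see \cite{mm}. For $L\ge1$ we have $\|f-\sigma_Lf\|_p\le cL^{-\gamma}\|f\|_{H^p_\gamma}$, and $\|P\|_{H^p_\gamma}\le cL^\gamma\|P\|_p$ for $P\in\Pi_L$.

\subsection{Data sets}
For a finite set $\C\subset\XX$ with at least two points, $\delta(\C)=\max_x\rho(x,\C)$ is the mesh norm and $q(\C)$ is the least distance between distinct points. Since $\XX$ is connected, $q(\C)\le2\delta(\C)$. We call $\C$ \emph{quasi-uniform} if $\delta(\C)\le2q(\C)$. Every $\C$ of small mesh norm has a quasi-uniform subset whose mesh norm is at most $2\delta(\C)$ \cite[Proposition~2.1]{eignet}.

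For ${\bf a}=(a_y)_{y\in\C}$, let $\nu_{\bf a}$ be the measure with mass $a_y$ at $y$. If $q(\C)\ge q$, then
\be\label{mzup}
\|P|_\C\|_{\ell^r}\le c(L+1/q)^{\a/r}\|P\|_r\quad(P\in\Pi_L),\qquad
\|\tau_L\nu_{\bf a}\|_r\le c(L+1/q)^{\a/r'}\|{\bf a}\|_{\ell^r}.
\ee
The first estimate is \cite[Corollary~5.2]{eignet}, and the second is its dual. For quasi-uniform $\C$, we also have the Marcinkiewicz--Zygmund inequality \cite{fm}
\be\label{mzlow}
\|P\|_r\le c\,\delta(\C)^{\a/r}\|P|_\C\|_{\ell^r},\qquad P\in\Pi_L,\ L\le c'/\delta(\C).
\ee

\subsection{Eignets}
\begin{definition}
Let $\beta>0$. A \emph{mask of order $\beta$} is any function $b$ on $[0,\infty)$ with $b(t)\sim(1+t)^{-\beta}$. It has \emph{smoothness} $S>0$ if $u\mapsto(1+e^u)^\beta b(e^u)$ has finite norm in the H\"older class $C^S(\RR)$. Every mask has smoothness $0$.
\end{definition}

The masks of type $\beta$ in \cite{eignet} have integer smoothness $S>\a$. Given a mask $b$, let $G(x,y)=\sum_jb(\ell_j)\phi_j(x)\phi_j(y)$ and $\D=b(\Lambda)^{-1}$. Let $\G(\C)$ be the space of eignets $\Psi=\sum_{y\in\C}a_yG(\circ,y)=b(\Lambda)\nu_{\bf a}$. These are distributions a priori, and
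\be\label{repro}
\ip{\Psi}{\D P}=\sum_{y\in\C}a_yP(y),\qquad P\in\Pi_\infty .
\ee
We write $\dist(p;f,\G(\C))$ for the infimum of $\|f-\Psi\|_p$ over $\Psi\in\G(\C)\cap L^p$.

\begin{definition}
A mask of order $\beta$ is \emph{$p$--elliptic} if
$$
\|\D P\|_p\sim L^\beta\|P\|_p,\qquad P\in\Sigma_L,\ L\ge1 .
$$
\end{definition}

Since $\tau_{L/2}+\tau_L+\tau_{2L}$ is the identity on $\Sigma_L$, an equivalent condition is
\be\label{mult}
\sup_{L\ge1}\left\{L^{-\beta}\|\D\tau_L\|_{p\to p}+L^\beta\|b(\Lambda)\tau_L\|_{p\to p}\right\}<\infty .
\ee
Every mask is $2$--elliptic. The operators in \eqref{mult} have symmetric kernels. So, by duality and interpolation, a $p$--elliptic mask is $r$--elliptic for all $r$ between $p$ and $p'$, endpoints included.

\section{Main results}\label{mainsect}
Our first theorem identifies the masks for which the direct theorem and the equivalence theorem of \cite[Theorems~3.1 and 3.3]{eignet} hold for the degree of approximation.

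\begin{theorem}\label{chartheo}
Let $1\le p\le\infty$, $\beta>\a/p'$, and let $b$ be a mask of order $\beta$. The following are equivalent.

{\rm(a)} $b$ is $p$--elliptic.

{\rm(b)} There is $\gamma>0$ such that every $f\in H^p_\gamma$ satisfies $\dist(p;f,\G(\C))\le c(f)\,\delta(\C)^\gamma$ for all quasi-uniform $\C$.

{\rm(c)} For every $\gamma\in(0,\beta)$, $\dist(p;f,\G(\C))\le c\,\delta(\C)^\gamma\|f\|_{H^p_\gamma}$ for all $f\in H^p_\gamma$ and all $\C$.

{\rm(d)} For every $\gamma\in(0,\beta-\a/p')$ and every sequence $\{\C_n\}$, nested or not, with $q(\C_n)\sim\delta(\C_n)\sim1/n$, a function $f\in L^p$ belongs to $H^p_\gamma$ if and only if $\dist(p;f,\G(\C_n))=O(n^{-\gamma})$.
\end{theorem}

Statement (b) concerns all quasi-uniform sets, as does the direct theorem in \cite{eignet}. We do not claim that one fixed sequence of centers would force (a).

The next statement shows that the inverse estimates in \cite[Theorems~3.4 and 6.3]{eignet} are consequences of the direct theorem.

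\begin{cor}\label{autocor}
Suppose that {\rm(b)} holds. Then every eignet $\Psi=\sum_{y\in\C}a_yG(\circ,y)$ satisfies, for $0<\gamma<\beta-\a/p'$,
$$
\|{\bf a}\|_{\ell^p}\le c\,q(\C)^{\a/p'-\beta}\|\Psi\|_p,\qquad \|(1+\Lambda)^\gamma\Psi\|_p\le c\,q(\C)^{-\gamma}\|\Psi\|_p .
$$
Moreover, {\rm(a)--(d)} hold with $p$ replaced by any $r$ between $p$ and $p'$, endpoints included, for which $\beta>\a/r'$.
\end{cor}

Next, we determine what a given amount of smoothness of the mask guarantees.

\begin{theorem}\label{ratetheo}
Let $1\le p\le\infty$, $S\ge0$, and $\kappa=\a|1/2-1/p|-S$.

{\rm(a)} If $\kappa<0$, then every mask of smoothness $S$ is $p$--elliptic.

{\rm(b)} Let $\kappa>0$, $\beta>\a\max(1/2,1/p')$, $0<\gamma<\beta$, and
$$
\theta^*=\begin{cases}\beta/(\beta+\kappa),&p<2,\\ 1-\kappa/\beta,&p>2.\end{cases}
$$
If $0<\theta<\theta^*$, or if $\theta=\theta^*$ and $S=0$, then every mask of order $\beta$ and smoothness $S$ satisfies
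\be\label{rate}
\dist(p;f,\G(\C))\le c\,\delta(\C)^{\theta\gamma}\|f\|_{H^p_\gamma}\qquad\mbox{for all $f\in H^p_\gamma$ and all quasi-uniform }\C .
\ee
There is such a mask for which \eqref{rate} is false for every $\theta>\theta^*$.
\end{theorem}

For example, if only the size of the mask is known, the order of uniform approximation that can be guaranteed on $H^\infty_\gamma$ is exactly $\gamma(1-\a/(2\beta))$. We leave open the borderline cases $\kappa=0$ with $p\ne2$, and $\theta=\theta^*$ with $S>0$.

Our last theorem shows that a loss remains even if the centers are chosen to suit the target function. For $p<2$, it is the full loss in Theorem~\ref{ratetheo}.

\begin{theorem}\label{alltheo}
Let $p,S,\kappa,\beta,\gamma$ be as in Theorem~\ref{ratetheo}{\rm(b)}. There are a mask of order $\beta$ and smoothness $S$, a function $f\in H^p_\gamma$, and numbers $q_k\to0$ such that
$$
\inf_{\C:\ q(\C)\ge q_k}\dist(p;f,\G(\C))\ge c\,q_k^{\gamma\beta/(\beta+\kappa)} .
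$$
\end{theorem}

\section{Technical preparation}\label{techsect}
\subsection{Kernels}
The first lemma is the diagonal dominance argument of \cite{eignet,mnpw}, applied to a kernel that does not involve $b$.

\begin{lemma}\label{interplemma}
There is $C_1\ge1$ such that the following hold if $L\ge C_1/q(\C)$.

{\rm(a)} $\|{\bf a}\|_{\ell^r}\le cL^{-\a/r'}\|\tau_L\nu_{\bf a}\|_r$ for all ${\bf a}\in\RR^\C$.

{\rm(b)} For every ${\bf z}\in\RR^\C$ there is $Q\in\Sigma_L$ with $Q|_\C={\bf z}$ and $\|Q\|_r\le cL^{-\a/r}\|{\bf z}\|_{\ell^r}$.
\end{lemma}
\begin{proof}
The symmetric matrix $(\Phi_L(x,y))_{x,y\in\C}$ maps ${\bf a}$ to $(\tau_L\nu_{\bf a})|_\C$. If $C_1$ is large, then $L\ge L_0$, and the diagonal entries are at least $cL^\a$ by \eqref{diag}. By \eqref{loc}, the absolute values of the other entries in a row add up to at most $cL^\a C_1^{-\a-1}$. For large $C_1$, the inverse therefore has norm at most $cL^{-\a}$ on every $\ell^r$. Both statements now follow from \eqref{mzup}, with $Q=\tau_L\nu_{\bf a}$ in (b).
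\end{proof}

For kernels that do involve $b$, we control only the diagonal. Bang's lemma \cite{bang} needs nothing more.

\begin{lemma}\label{banglemma}
Let $(H_{ij})$ be a real symmetric matrix and $a_i\ge0$. There are signs $\e_j=\pm1$ such that $|\sum_jH_{ij}\e_ja_j|\ge H_{ii}a_i$ for every $i$.
\end{lemma}
\begin{proof}
Choose the signs to maximize $\sum_{i,j}H_{ij}\e_i\e_ja_ia_j$. If $a_i>0$, reversing $\e_i$ shows that $\e_i\sum_{j\ne i}H_{ij}\e_ja_j\ge0$.
\end{proof}

Our examples use oscillating multipliers, a classical source of counterexamples in multiplier theory \cite{wainger}. Fix $t_0>0$ smaller than a quarter of the injectivity radius. Let $\Gamma_L$ be the kernel of $g(\Lambda/L)^2\cos(t_0\Lambda^2/(2L))$.

\begin{lemma}\label{chirplemma}
There are a continuous function $A>0$ and a real number $\varphi$ such that, uniformly in $x,y$ and with $\rho=\rho(x,y)$,
$$
L^{-\a/2}\Gamma_L(x,y)=A(x,y)\,g(\rho/t_0)^2\cos\left(\frac{L\rho^2}{2t_0}+\varphi\right)+O(1/L).
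$$
\end{lemma}
\begin{proof}
This is the standard short time asymptotic formula for the Schr\"odinger kernel. By \cite[Proposition~8]{ch}, for $|t|\le2t_0$ the kernel of $e^{-it\Lambda}$ is, up to a smooth function,
$$
A_0(x,y)\int_{T_y\XX}e^{i\langle v,\xi\rangle-it|\xi|}a(t,y,\xi)\,d\xi,\qquad v=\exp_y^{-1}x .
$$
Here $A_0$ is smooth, is supported where $v$ is defined, and is positive for $\rho\le2t_0$, and $a-1$ is a symbol of order $-1$.

Let $F(s)=g(s/L)^2e^{-it_0s^2/(2L)}$ for $s>0$, and write $F(\Lambda)=(2\pi)^{-1}\iint F(s)e^{its}e^{-it\Lambda}ds\,dt$. Integration by parts in $s$ permits a smooth cutoff to $|t|\le2t_0$. Integration by parts in $t$ removes the smooth remainder and permits a cutoff to $L/8\le|\xi|\le2L$. The errors are $O(L^{-N})$ for every $N$. After scaling $s$ and $\xi$ by $L$, we obtain $L^{\a+1}$ times an integral in $\a+2$ variables with phase
$$
L\left(ts-t_0s^2/2+\langle v,\xi\rangle-t|\xi|\right).
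$$
The only critical point is $\xi=v/t_0$, $s=|\xi|$, $t=t_0s$, and the critical value is $L\rho^2/(2t_0)$. The Hessian in $(t,s)$ has determinant $-1$, and eliminating these variables leaves $\langle v,\xi\rangle-t_0|\xi|^2/2$. Thus the full Hessian is nondegenerate, with constant determinant and signature. We apply stationary phase and take real parts.
\end{proof}

\subsection{Diffusion polynomials}
The next lemma replaces a polynomial by an approximate eigenfunction, at a polynomial cost.

\begin{lemma}\label{eigenlemma}
Let $P\in\Sigma_L$, $P\ne0$, and $0<\eta\le c'$. There are $w\in\Sigma_L$ and $\omega\in[L/4,L]$ with
$$
\|w+\omega^{-2}\Delta w\|_r\le\eta\|w\|_r,\qquad \|P\|_r\le\eta^{-c}\|w\|_r,\qquad \|\D w\|_r\le\eta^{-c}\|\D P\|_r .
$$
\end{lemma}
\begin{proof}
Take a smooth partition of unity on $[1/4,1]$ consisting of $O(\eta^{-2})$ bumps of width $\eta^2$, extended evenly. One of them, say $\chi$, centered at $s_0\in[1/4,1]$, satisfies $\|\chi(\Lambda/L)P\|_r\ge c\eta^2\|P\|_r$. Put
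$$
\omega=s_0L,\qquad F_i(s)=(1-s^2/s_0^2)^i\chi(s),\qquad w_i=F_i(\Lambda/L)P,\qquad k=2\a+5 .
$$
Then $w_{i+1}=w_i+\omega^{-2}\Delta w_i$. By \eqref{loc}, $\|F_i(\Lambda/L)\|_{r\to r}\le c\eta^{2(i-\a-1)}$ for $i\le k$. Hence $\|w_k\|_r\le c\eta^{k+3}\|P\|_r\le\eta^k\|w_0\|_r$ if $\eta$ is small. So there is a least $i<k$ with $\|w_{i+1}\|_r\le\eta\|w_i\|_r$. For $w=w_i$, we have $\|w\|_r\ge\eta^i\|w_0\|_r$ and $\D w=F_i(\Lambda/L)\D P$.
\end{proof}

We also need to know that a polynomial cannot be too small on many balls at once. We use the following theorem of Kovrijkine \cite{kov}. Let $f\in L^r(\RR^\a)$, $1\le r\le\infty$, have Fourier transform supported in a cube of side $W$. Let $E$ occupy at least the proportion $\vartheta$ of every cube of side $R$ with sides parallel to the axes. Then
\be\label{kovineq}
\|f\|_{L^r(\RR^\a)}\le(c/\vartheta)^{c(1+RW)}\|f\|_{L^r(E)} .
\ee

\begin{lemma}\label{lslemma}
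There is $C_2$ with the following property. Let $L$ be large, $2\le T\le(\log L)^{1/3}$, and $w\in\Pi_L$. Let $\bar w(x)$ be the mean of $|w|$ on $B(x,1/L)$. Let $\{\xi_k\}$ be a maximal $(T/L)$--separated set, and $s_k=\min\{\bar w(x):x\in B(\xi_k,T/L)\}$. Then
$$
L^{\a/r}\|w\|_r\le e^{C_2T^2}\|{\bf s}\|_{\ell^r}.
$$
\end{lemma}
\begin{proof}
Take a ball of radius $1/L$ on which the mean $s_k$ is attained, and let $E_k$ be the part of it where $|w|\le2s_k$. Then $\mu(E_k)\sim L^{-\a}$, and every ball of radius $3T/L$ contains some $E_k$. With $E=\bigcup E_k$, we have $\|w\|_{L^r(E)}\le cL^{-\a/r}\|{\bf s}\|_{\ell^r}$.

Let $\chi$ belong to a fixed finite partition of unity subordinate to charts, and work in its chart. If $\ell_j\le L$ and $|\xi|\ge cL$ with $c$ large, the symbol of $\Delta+\ell_j^2$ has size comparable to $|\xi|^2$. Repeated integration by parts, using $(\Delta+\ell_j^2)\phi_j=0$, shows that $\widehat{\chi\phi_j}$ and each of its derivatives are $O(|\xi|^{-N})$ there, for every $N$ and uniformly in $j$. The coefficients of $w$ have absolute sum at most $cL^\a\|w\|_r$. Therefore $\chi w=w_1+w_2$, where $\hat w_1$ is supported in $|\xi|\le cL$ and $\|w_2\|_{L^r(\RR^\a)}\le cL^{-1}\|w\|_r$.

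The union of the image of $E$ with the complement of the support of $\chi$ occupies at least the proportion $cT^{-\a}$ of every cube of side $c'T/L$. Applying \eqref{kovineq} to $w_1$ and summing over $\chi$, we get
$$
\|w\|_r\le e^{cT^2}\left(\|w\|_{L^r(E)}+L^{-1}\|w\|_r\right).
$$
The last term can be absorbed, since $T\le(\log L)^{1/3}$.
\end{proof}

\subsection{Zeros and centers}
In this subsection $d>0$ is small, $\{x_i\}$ is a maximal $3d$--separated set, and $B_i=B(x_i,d)$. For a continuous function $u$, let ${\bf z}(u)$ be the vector with entries $\min_{B_i}|u|$. The following lemma says that $v+w$ nearly vanishes somewhere in a ball if $w$ dominates $v$ there and has a small mean.

\begin{lemma}\label{zerolemma}
Let $v,w$ be continuous and real, and let $\pi_i$ be a probability measure on $B_i$. Then
$$
\min_{B_i}|v+w|\le2\left|\int w\,d\pi_i\right|+2\left(\max_{B_i}|v|-\frac14\int|w|\,d\pi_i\right)_+ .
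$$
\end{lemma}
\begin{proof}
We may assume that $v+w$ has constant sign on $B_i$. Let $V=\max_{B_i}|v|$, $I=\int|w|d\pi_i$, $J=|\int wd\pi_i|$, and $F=(V-I/4)_+$. Then $\int|v+w|d\pi_i\le J+V$. Hence $I\le J+2V\le J+I/2+2F$, and so $I\le2J+4F$. Finally, $\min_{B_i}|v+w|\le J+V\le J+I/4+F\le2J+2F$.
\end{proof}

We use two choices of the measures $\pi_i$.

\begin{lemma}\label{meanlemma}
{\rm(a)} Let $n$ be large and $d=n/L$. There are probability measures $\pi_i$ on $B_i$, with density at least $cn^{-\a/2}L^\a$ on $B(x_i,\sqrt n/L)$, such that
$$
\left\|\left(\int w\,d\pi_i\right)_i\right\|_{\ell^r}\le ce^{-c'n}d^{-\a/r}\|w\|_r,\qquad w\in\Sigma_L .
$$
{\rm(b)} There is $C_3\ge2C_1$ with the following property. Let $L$ be large, $d=C_3/L$, and $\omega\in[L/4,L]$. There are probability measures $\pi_i$ on $B_i$, with density at least $cL^\a$ on $B(x_i,1/L)$, such that
$$
\left\|\left(\int w\,d\pi_i\right)_i\right\|_{\ell^r}\le cL^{\a/r}\|w+\omega^{-2}\Delta w\|_r,\qquad w\in\Pi_\infty .
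$$
\end{lemma}
\begin{proof}
(a) Let $t=n/L^2=d^2/n$, and let $\pi_i$ have density proportional to $K_t(x_i,\circ)$ on $B_i$. For large $n$, the integral of this kernel over $B_i$ lies in $[1/2,1]$. This gives the lower bound on the density. We write
$$
\int_{B_i}wK_t(x_i,\circ)d\mu=e^{t\Delta}w(x_i)-\int_{\XX\setminus B_i}wK_t(x_i,\circ)d\mu .
$$
By \eqref{loc}, $\|e^{t\Delta}w\|_r\le ce^{-c'n}\|w\|_r$ for $w\in\Sigma_L$, and \eqref{mzup} handles the first term. For $y\notin B_i$,
$$
K_t(x_i,y)\le ce^{-c'n}d^{-\a}(1+\rho(x_i,y)/d)^{-\a-1},
$$
and Schur's test handles the second term. Powers of $n$ are absorbed into the exponential.

(b) Let $s=\rho(x_i,\circ)^2/d^2$ and $\chi_i=(1-s)_+^3$. For small $d$, we have $|\nabla s|^2=4s/d^2$ and $|\Delta s|\le3\a/d^2$ on $B_i$. Hence
$$
\Delta\chi_i\ge d^{-2}(1-s)\{24s-9\a(1-s)\}\quad\mbox{on }B_i .
$$
The right side is negative only where $1-s\ge24/(24+9\a)$. Since $\omega d\ge C_3/4$, a large $C_3$ ensures that $\chi_i+\omega^{-2}\Delta\chi_i\ge\chi_i/2$ everywhere. Let $\pi_i$ have density proportional to this function, whose integral is $\int\chi_id\mu\sim L^{-\a}$. Green's formula gives $|\int wd\pi_i|\le cL^\a\int_{B_i}|w+\omega^{-2}\Delta w|d\mu$. We finish with H\"older's inequality, the balls being disjoint.
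\end{proof}

For the rest of this section $r=p'$. Let $M_1(L)$ and $M_2(L)$ be the least numbers $\ge2$ such that
$$
\|\D P\|_r\le M_1(L)\lambda^\beta\|P\|_r,\qquad\lambda^\beta\|P\|_r\le M_2(L)\|\D P\|_r,\qquad P\in\Sigma_\lambda,\ 1\le\lambda\le L .
$$
Both are nondecreasing. By Parseval's identity and \eqref{nik},
\be\label{trivial}
M_1(L)+M_2(L)\le cL^{\a/2}.
\ee
We also put
$$
\E(\lambda,d)=\sup\{\dist(p;P,\G(\C)):\ P\in\Pi_{2\lambda},\ \|P\|_p\le1,\ \delta(\C)\le4d\}.
$$

\begin{prop}\label{dualprop}
Let $\lambda\ge1$, $\lambda d\le1/10$, $v\in\Pi_\lambda$, and let $w\in\Pi_\infty$ be orthogonal to $\Pi_{2\lambda}$. Then
$$
\|\D v\|_r\le c\,\E(\lambda,d)\left\{\|\D v\|_r+\|\D w\|_r+M_1(C_1/d)\,d^{\a/r-\beta}\|{\bf z}(v+w)\|_{\ell^r}\right\}.
$$
\end{prop}
\begin{proof}
Let $\C$ consist of one point in each $B_i$ at which $|v+w|$ is least. Then $q(\C)\ge d$ and $\delta(\C)\le4d$. Lemma~\ref{interplemma}(b) gives $Q\in\Sigma_{C_1/d}$ such that $u=v+w-Q$ vanishes on $\C$ and
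$$
\|\D Q\|_r\le cM_1(C_1/d)\,d^{\a/r-\beta}\|{\bf z}(v+w)\|_{\ell^r}.
$$
By \eqref{repro}, $\D u$ annihilates $\G(\C)$.

Choose $f$ with $\|f\|_p=1$ and $\ip{f}{\D v}\ge\|\D v\|_r/2$, and put $P=\sigma_{2\lambda}f$. Then $\|P\|_p\le c$, and $P$ is orthogonal to $\D w$ and $\D Q$. For every $\Psi\in\G(\C)\cap L^p$,
$$
\tfrac12\|\D v\|_r\le\ip{P}{\D v}=\ip{P-\Psi}{\D u}\le\|P-\Psi\|_p\|\D u\|_r .
$$
We take the infimum over $\Psi$.
\end{proof}

\section{Proofs of the main results}\label{proofsect}
We begin with the necessity of ellipticity.

\begin{theorem}\label{nectheo}
Suppose that $\E(\lambda,d)\le c(\lambda d)^\gamma$ for some $\gamma>0$, all $\lambda\ge1$, and all small $d$. Then $b$ is $p$--elliptic.
\end{theorem}
\begin{proof}
Let $r=p'$. It suffices to show that $M_1$ and $M_2$ are bounded, since an $r$--elliptic mask is $p$--elliptic. Fix $\e_0\le1/10$ so small that the first term on the right in Proposition~\ref{dualprop} can be absorbed when $\lambda d=\e_0$. For such $\lambda,d$, and for $v,w$ as in that proposition,
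\be\label{key}
\|\D v\|_r\le c\|\D w\|_r+cM_1(C_1/d)\,d^{\a/r-\beta}\|{\bf z}(v+w)\|_{\ell^r}.
\ee
We use this twice, first with $v$ given and then with $w$ given.

\medskip\noindent\emph{Step 1.} Let $a=\beta+\a/2$. We claim that for all $\lambda\ge1$ and all $n\ge c$,
\be\label{step1}
M_1(\lambda)\le cn^a\left\{1+e^{-c'n}M_1(n\lambda/\e_0)M_2(n\lambda/\e_0)\right\}.
\ee
Let $v\in\Sigma_\lambda$, $d=\e_0/\lambda$, and $L=n/d$. Let $\pi_i$ be as in Lemma~\ref{meanlemma}(a). The numbers $V_i=\max_{B_i}|v|$ are attained at $d$--separated points, so $\|{\bf V}\|_{\ell^r}\le cd^{-\a/r}\|v\|_r$ by \eqref{mzup}.

Let $\psi_i$ be the characteristic function of $B(x_i,c_0/L)$ divided by its measure, and let $H_{ij}=\ip{b(\Lambda)\tau_L\psi_j}{\psi_i}$. Since $g\ge0$, the size condition on $b$ and \eqref{diag} give
$$
H_{ii}\ge cL^{-\beta}\ip{\tau_L\psi_i}{\psi_i}\ge cL^{\a-\beta}.
$$
Put $a_i=C_4n^{\a/2}L^{\beta-\a}V_i$, choose signs by Lemma~\ref{banglemma}, and define
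$$
w=b(\Lambda)\tau_L\sum_j\e_ja_j\psi_j\in\Sigma_L .
$$
If $C_4$ is large enough, then for every $i$,
$$
\int|w|\,d\pi_i\ge cn^{-\a/2}|\ip{w}{\psi_i}|\ge cn^{-\a/2}H_{ii}a_i\ge4V_i .
$$
The $\psi_j$ have disjoint supports, so
$$
\|\D w\|_r\le cL^{\a/r'}\|{\bf a}\|_{\ell^r}\le cn^{\a/2}L^\beta\|v\|_r\le cn^a\lambda^\beta\|v\|_r .
$$
By Lemmas~\ref{zerolemma} and \ref{meanlemma}(a),
$$
d^{\a/r-\beta}\|{\bf z}(v+w)\|_{\ell^r}\le ce^{-c'n}d^{-\beta}\|w\|_r\le ce^{-c'n}M_2(L)\|\D w\|_r .
$$
For large $n$, $w$ is orthogonal to $\Pi_{2\lambda}$ and $C_1/d\le L$. So \eqref{key} bounds $\|\D v\|_r/(\lambda^\beta\|v\|_r)$ by the right side of \eqref{step1}. That side is nondecreasing in $\lambda$, and the claim follows.

Taking $n$ to be a large multiple of $\log\lambda$ and using \eqref{trivial}, we obtain
\be\label{polylog}
M_1(\lambda)\le c(\log\lambda)^a,\qquad\lambda\ge2 .
\ee

\medskip\noindent\emph{Step 2.} Fix an integer $N>4a+2$. We claim that
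\be\label{step2}
\log M_2(L)\le cM_1(L)^{2/N},\qquad L\ge1 .
\ee
Let $L$ be large and $P\in\Sigma_L$, $P\neq0$. With a large constant $C_5$ to be chosen, put
$$
T=C_5M_1(L)^{1/N},\qquad\eta=T^{-N}e^{-C_2T^2},\qquad d=C_3/L,\qquad\lambda=\e_0/d .
$$
Thus $\lambda\sim L$, $2\lambda<L/4$, and $C_1/d\le L$. By \eqref{polylog}, $T\le(\log L)^{1/3}$ for large $L$. Let $w,\omega$ be given by Lemma~\ref{eigenlemma}, let $\bar w,\xi_k,s_k$ be as in Lemma~\ref{lslemma}, and let $\pi_i$ be as in Lemma~\ref{meanlemma}(b). These lemmas yield
\be\label{wmeans}
\int|w|\,d\pi_i\ge c\,\bar w(x_i),\qquad\left\|\left(\int w\,d\pi_i\right)_i\right\|_{\ell^r}\le c\eta L^{\a/r}\|w\|_r\le cT^{-N}\|{\bf s}\|_{\ell^r}.
\ee

With a small constant $c_1$, define
$$
v=c_1\lambda^{-\a}\sum_k\e_ks_k\Phi_\lambda(\circ,\xi_k)\in\Sigma_\lambda .
$$
We choose the signs by Lemma~\ref{banglemma}, applied to the values of the kernel of $\D\tau_\lambda$ at the points $\xi_k$. On the diagonal this kernel is at least $c\lambda^\beta\Phi_\lambda(x,x)\ge c\lambda^{\a+\beta}$. Hence $|\D v(\xi_k)|\ge cc_1\lambda^\beta s_k$ for every $k$, and \eqref{mzup} gives
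\be\label{vlow}
\|\D v\|_r\ge cc_1L^{\beta-\a/r}\|{\bf s}\|_{\ell^r}.
\ee

Next we estimate $v$ on $B_i$. There are at most $c$ indices $k$ with $\rho(x_i,\xi_k)\le T/L$, and $s_k\le\bar w(x_i)$ for each of them. By \eqref{wmeans}, we can fix $c_1$, independently of $T$, so that these terms contribute at most $\frac14\int|w|d\pi_i$. By \eqref{loc}, the other terms contribute at most
$$
F_i=c\sum_{k:\ \rho(x_i,\xi_k)>T/L}s_k\,(L\rho(x_i,\xi_k))^{-N-\a}.
$$
Both $\{x_i\}$ and $\{\xi_k\}$ are $(1/L)$--separated, so Schur's test gives $\|{\bf F}\|_{\ell^r}\le cT^{-N}\|{\bf s}\|_{\ell^r}$. By Lemma~\ref{zerolemma} and \eqref{wmeans}, $\|{\bf z}(v+w)\|_{\ell^r}\le cT^{-N}\|{\bf s}\|_{\ell^r}$. Now \eqref{key} and \eqref{vlow} give
$$
L^{\beta-\a/r}\|{\bf s}\|_{\ell^r}\le c\|\D w\|_r+cC_5^{-N}L^{\beta-\a/r}\|{\bf s}\|_{\ell^r},
$$
where $c$ does not depend on $C_5$. We choose $C_5$ so that the last term can be absorbed. Then Lemma~\ref{lslemma} gives $L^\beta\|w\|_r\le ce^{C_2T^2}\|\D w\|_r$, and Lemma~\ref{eigenlemma} gives $L^\beta\|P\|_r\le e^{cT^2}\|\D P\|_r$. Since $M_1$ is nondecreasing, and bounded values of $L$ are covered by \eqref{trivial}, this proves \eqref{step2}.

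\medskip\noindent\emph{Step 3.} Suppose that $M_1$ is unbounded. We use the device of P\'olya peaks. By \eqref{polylog}, $M_1(\lambda)/\lambda$ is bounded. Given $\lambda_1$, choose $\lambda\ge\lambda_1$ at which this ratio is at least half of its supremum over $[\lambda_1,\infty)$. Then $M=M_1(\lambda)$ is as large as we please, and $M_1(s\lambda)\le2sM$ for all $s\ge1$.

Take $n=M^{1/(2a)}$. Then $M_1(n\lambda/\e_0)\le cn^{2a+1}$, and by \eqref{step2},
$$
\log\{M_1(n\lambda/\e_0)M_2(n\lambda/\e_0)\}\le cn^{(4a+2)/N}=o(n).
$$
So \eqref{step1} gives $M\le cn^a=cM^{1/2}$, which is false for large $M$. Thus $M_1$ is bounded, and so is $M_2$ by \eqref{step2}.
\end{proof}

The next lemma contains all our upper bounds on the degree of approximation.

\begin{lemma}\label{directlemma}
Let $b$ be $r$--elliptic, $\beta>\a\max(1/p',1/r')$, and $0<\gamma<\beta$. Put $\kappa_1=\a(1/r-1/p)_+$, $\kappa_2=\a(1/p-1/r)_+$, and $\theta=(\beta-\kappa_1)/(\beta+\kappa_2)$. Then for every $\C$ and $f\in H^p_\gamma$,
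$$
\dist(p;f,\G(\C))\le c\,\delta(\C)^{\theta\gamma}\|f\|_{H^p_\gamma}.
$$
\end{lemma}
\begin{proof}
We may assume that $\|f\|_{H^p_\gamma}=1$, that $\C$ is quasi-uniform, and that $\delta=\delta(\C)$ is small. Let $L=c'/\delta$ be as in \eqref{mzlow}. Since $0<\theta\le1$, there is a power of two $\lambda\le L/2$ with $\lambda\sim\delta^{-\theta}$. Put $P=\sigma_\lambda f$. Splitting $P$ into dyadic blocks and using \eqref{nik}, we get $\|\D P\|_r\le c\lambda^{\beta+\kappa_2-\gamma}$.

By \eqref{mzlow} with the exponent $r'$ and the Hahn--Banach theorem, there is ${\bf a}$ such that
$$
\sum_{y\in\C}a_yQ(y)=\ip{\D P}{Q}\quad(Q\in\Pi_L),\qquad\|{\bf a}\|_{\ell^r}\le c\,\delta^{\a/r'}\|\D P\|_r .
$$
The eignet $\Psi=b(\Lambda)\nu_{\bf a}$ satisfies $\sigma_L\Psi=P$, so $\Psi-P=\sum_{k\ge1}\tau_{2^kL}\Psi$. By \eqref{nik}, ellipticity, and \eqref{mzup},
$$
\|\Psi-P\|_p\le c\sum_{k\ge1}(2^kL)^{\kappa_1-\beta+\a/r'}\|{\bf a}\|_{\ell^r}\le c\,\delta^{\beta-\kappa_1}\lambda^{\beta+\kappa_2-\gamma}\le c\lambda^{-\gamma}.
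$$
The series converges because $\kappa_1+\a/r'=\a\max(1/p',1/r')$. Finally, $\|f-P\|_p\le c\lambda^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{chartheo} and Corollary~\ref{autocor}]
Lemma~\ref{directlemma} with $r=p$ shows that (a) implies (c). Clearly (c) implies (b).

Assume (b). The maps $f\mapsto\delta(\C)^{-\gamma}\dist(p;f,\G(\C))$ are continuous seminorms on $H^p_\gamma$. By the uniform boundedness principle, we may take $c(f)=c\|f\|_{H^p_\gamma}$. Passing to quasi-uniform subsets, we obtain $\E(\lambda,d)\le c(\lambda d)^\gamma$. Theorem~\ref{nectheo} gives (a).

Assume (a), and put $s=\beta-\a/p'$. Let $\Psi=b(\Lambda)\nu_{\bf a}\in\G(\C)$, $L\ge C_1/q(\C)$, and $T\ge1$. Lemma~\ref{interplemma}(a) and \eqref{mzup} give
\be\label{inverse}
\|{\bf a}\|_{\ell^p}\le cL^s\|\tau_L\Psi\|_p,\qquad\|\tau_{TL}\Psi\|_p\le c(TL)^{-s}\|{\bf a}\|_{\ell^p}\le cT^{-s}\|\tau_L\Psi\|_p .
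\ee
With $L=C_1/q(\C)$, the first estimate is the coefficient bound in the corollary. The Bernstein inequality follows from the second, on writing $\Psi=\sigma_L\Psi+\sum_{k\ge1}\tau_{2^kL}\Psi$.

One half of (d) is contained in (c). For the other half, let $\gamma<s$ and $\dist(p;f,\G(\C_n))=O(n^{-\gamma})$. For large $L$, choose $n\sim L$ with $q(\C_n)\ge C_1/L$. Applying \eqref{inverse} to a best approximation from $\G(\C_n)$, we find
$$
\|\tau_{TL}f\|_p\le c(f)L^{-\gamma}+cT^{-s}\|\tau_Lf\|_p .
$$
Fix a power of two $T$ with $cT^{\gamma-s}\le1/2$. Then $e(L)=L^\gamma\|\tau_Lf\|_p$ satisfies $e(TL)\le c(f)T^\gamma+e(L)/2$. So $e(2^j)$ is bounded, and $f\in H^p_\gamma$. Thus (a) implies (d).

If (b) fails, take $\gamma=s/2$. There are $f\in H^p_\gamma$ and quasi-uniform sets along which $\delta(\C)^{-\gamma}\dist(p;f,\G(\C))\to\infty$. Their mesh norms tend to $0$, so a subsequence of them can be completed to a sequence as in (d). Hence (d) fails. This proves the theorem. The last statement of the corollary follows from the remark after \eqref{mult}.
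\end{proof}

\begin{proof}[Proof of the positive statements in Theorem~\ref{ratetheo}]
We use the following standard multiplier estimate. If $F$ is supported in $[1/4,1]$ and $S>\a|1/2-1/r|$, then $\|F(\Lambda/L)\|_{r\to r}\le c\|F\|_{C^S}$. For $r=1$ this follows from \cite[Lemma~4.3]{dos} and the Cauchy--Schwarz inequality. The other cases follow by duality and interpolation with $r=2$.

If $b$ has smoothness $S$, the functions $t\mapsto g(t)(L^\beta b(Lt))^{\pm1}$ are bounded in $C^S$, uniformly for $L\ge1$. By \eqref{mult}, $b$ is $r$--elliptic whenever $\a|1/2-1/r|<S$. This proves (a).

For (b), apply Lemma~\ref{directlemma} with such an $r$ between $2$ and $p$. Then $\a|1/r-1/p|$ can be made arbitrarily close to $\kappa$. If $S=0$, we take $r=2$, and it equals $\kappa$.
\end{proof}

For the lower bounds, put $L_k=2^{k!}$ for $k\ge3$, and
$$
\zeta(t)=\sum_{k\ge3}L_k^{-S}g(t/L_k)\cos\left(\frac{t_0t^2}{2L_k}\right),\qquad b_\pm(t)=(1+t)^{-\beta}(2+\zeta(t))^{\pm1}.
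$$
As functions of $\log t$, the terms have separated supports, and the $j$-th derivative of the $k$-th term is $O(L_k^{j-S})$. Hence $|\zeta|\le1$, and $b_\pm$ are masks of order $\beta$ and smoothness $S$. If $t>0$, $t\ne1$ is fixed and $k$ is large, then an interval $[cL_k^t,c'L_k^t]$ meets none of the intervals $[L_j/8,2L_j]$. For $L=L_k$, the kernel of $(2+\zeta(\Lambda))\tau_L$ is
\be\label{chirpkernel}
2\Phi_L+L^{-S}\Gamma_L .
\ee

\begin{proof}[Proof of Theorem~\ref{alltheo}]
Take $b=b_-$, $L=L_k$ with $k$ large, and $U_k=\D\tau_L$. We first show that
\be\label{bignorm}
\|U_k\|_{p\to p}\ge cL^{\beta+\kappa}.
\ee
By symmetry we may assume $p<2$ here. Apply $(2+\zeta(\Lambda))\tau_L$ to the kernel $\sigma_{2L}(\circ,y)$, which has $L^p$ norm at most $cL^{\a/p'}$. The result is \eqref{chirpkernel} with its second variable at $y$. By Lemma~\ref{chirplemma}, this has norm at least $cL^{\a/2-S}-c'L^{\a/p'}$. Since $\a/2-S-\a/p'=\kappa>0$, \eqref{bignorm} follows.

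Choose $f_k$ with $\|f_k\|_p=1$ and $\|U_kf_k\|_p\ge\|U_k\|_{p\to p}/2$, and set
$$
f=\sum_kL_k^{-\gamma}(\sigma_{2L_k}-\sigma_{L_k/4})f_k .
$$
Then $f\in H^p_\gamma$ and $U_kf=L^{-\gamma}U_kf_k$. Let $q_k=L^{-(\beta+\kappa)/\beta}$ and $L'=C_1/q_k$. For large $k$, we have $\tau_{L'}f=0$, and $\D=2(1+\Lambda)^\beta$ on $\Sigma_{L'}$.

Let $q(\C)\ge q_k$ and $\Psi=b(\Lambda)\nu_{\bf a}\in\G(\C)\cap L^p$. By \eqref{mzup} and Lemma~\ref{interplemma}(a),
$$
\|U_k\Psi\|_p=\|\tau_L\nu_{\bf a}\|_p\le c(L')^{\a/p'}\|{\bf a}\|_{\ell^p}\le c\|\D\tau_{L'}(\Psi-f)\|_p\le cL^{\beta+\kappa}\|f-\Psi\|_p .
$$
Together with \eqref{bignorm}, this gives
$$
\tfrac12L^{-\gamma}\|U_k\|_{p\to p}\le\|U_k(f-\Psi)\|_p+\|U_k\Psi\|_p\le c\|U_k\|_{p\to p}\|f-\Psi\|_p .
$$
So $\|f-\Psi\|_p\ge cL^{-\gamma}=cq_k^{\gamma\beta/(\beta+\kappa)}$.
\end{proof}

\begin{proof}[Proof of the sharpness in Theorem~\ref{ratetheo}]
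For $p<2$, this follows from Theorem~\ref{alltheo}, applied to maximal $q_k$--separated sets.

Let $p>2$, $r=p'$, and $b=b_+$. For large $k$, put
$$
L=L_k,\qquad\lambda=L^{1-\kappa/\beta},\qquad n=\log^2L,\qquad d=n/L .
$$
Here $0<\kappa\le\a/2<\beta$. Let $\pi_i$ be as in Lemma~\ref{meanlemma}(a). Fix $y\in\XX$, and define
$$
w=L^{S-\a/2}\{2\Phi_L(\circ,y)+L^{-S}\Gamma_L(\circ,y)\}\in\Sigma_L .
$$
By \eqref{chirpkernel}, $\D w=L^{S-\a/2}(1+\Lambda)^\beta\Phi_L(\circ,y)$. Hence
$$
\|\D w\|_r\le cL^{\beta+S-\a/2+\a/p}=c\lambda^\beta .
$$
Fix a ball $B(x^*,3R)$ on which $g(\rho(\circ,y)/t_0)\ge1/2$. On this ball $\Phi_L(\circ,y)$ is $O(L^{-N})$ for every $N$. By Lemma~\ref{chirplemma}, $w$ is there, up to $O(1/L)$, a cosine with amplitude at least $c$ and with phase gradient of size comparable to $L$. So the mean of $|w|$ on $B(x_i,\sqrt n/L)$ is at least $c$ whenever $x_i\in B(x^*,2R)$. Thus $\int|w|d\pi_i\ge c$ for these $i$.

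Let $\{\xi_j\}$ be a maximal $(C_1/\lambda)$--separated subset of $B(x^*,R)$, and put $v=c_2\lambda^{-\a}\sum_j\Phi_\lambda(\circ,\xi_j)$. By \eqref{mzup}, $\|v\|_\infty\le cc_2$. We fix $c_2$ so small that $4\|v\|_\infty\le\int|w|d\pi_i$ when $x_i\in B(x^*,2R)$. On the other balls $B_i$, \eqref{loc} shows that $v=O(L^{-N})$ for every $N$. Lemmas~\ref{zerolemma} and \ref{meanlemma}(a) now give $\|{\bf z}(v+w)\|_{\ell^r}=O(L^{-N})$ for every $N$.

By Lemma~\ref{interplemma}(a), $\|v\|_r\ge c$. Since $\zeta$ vanishes on $[\lambda/4,\lambda]$, it follows that $\|\D v\|_r\sim\lambda^\beta$. Proposition~\ref{dualprop} and \eqref{trivial} therefore yield $\E(\lambda,d)\ge c$. On the other hand, \eqref{rate} would give
$$
\E(\lambda,d)\le c(\lambda d^\theta)^\gamma=c\left(L^{1-\kappa/\beta-\theta}\log^{2\theta}L\right)^\gamma,
$$
and this tends to $0$ if $\theta>1-\kappa/\beta$.
\end{proof}

\end{document}
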